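# The Width Threshold for Provable Acceleration via Polyak's Momentum: Training a Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's momentum trains an orthogonally initialized deep linear network at the accelerated rate $(1-\Theta(1/\sqrt\kappa))^t$, where $\kappa$ is the condition number of the data. Wang, Lin, and Abernethy (2021) proved this for a width of order $\kappa^5$. In this paper, we show that the correct order is $\kappa$. First, a width linear in $\kappa$ suffices at every depth. This is below even the order $\kappa^2$ known for gradient descent, whose rate is not accelerated. Our bound also removes a prefactor $\sqrt\kappa$, and its exponent can be made arbitrarily close to Polyak's optimal exponent for quadratics. Second, a linear width is necessary. If our sufficient width is divided by a large constant $a^2$, then momentum slows down by a factor of order at least $a$ on sufficiently deep networks. Hence no width requirement $o(\kappa)$ can guarantee acceleration uniformly in the depth.

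## 1 Introduction

Polyak's momentum (Polyak, 1964) is a standard component of neural network training. Given a step size $\eta$ and a momentum parameter $\beta$, it iterates
$$W_{t+1}=W_t-\eta\nabla\ell(W_t)+\beta(W_t-W_{t-1}),\qquad W_{-1}=W_0. \tag{1}$$
On quadratics with condition number $\kappa$, its best rate is $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. It does not accelerate on the whole class of smooth strongly convex functions (Goujaud et al., 2025), although further regularity helps (Orvieto, 2026). It is therefore natural to ask how wide a network must be for the quadratic speedup to survive.

We study this question for the $L$-layer linear network
$$\mathcal N_W(x)=\frac{1}{\sqrt{m^{L-1}d_y}}\,W^{(L)}\cdots W^{(1)}x \tag{2}$$
with hidden width $m$. To our knowledge, the best earlier guarantees at arbitrary depth are the first four rows below. We display only the dependence on $\kappa$.

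| Work | Method | Initialization | Width | Rate |
|---|---|---|---|---|
| Du and Hu (2019) | gradient descent | Gaussian | $\kappa^3$ | $1-\Theta(1/\kappa)$ |
| Hu et al. (2020) | gradient descent | orthogonal | $\kappa^2$ | $1-\Theta(1/\kappa)$ |
| Wang et al. (2021) | Polyak | orthogonal | $\kappa^5$ | $1-1/(4\sqrt\kappa)$ |
| Liu et al. (2022) | Nesterov | Gaussian | $\kappa^5$ | $1-\Theta(1/\sqrt\kappa)$ |
| This paper | Polyak | orthogonal | $\kappa$ (optimal) | $\frac{\sqrt\kappa-1+\nu}{\sqrt\kappa+1-\nu}$, any fixed $\nu\in(0,\frac12]$ |

More is known for two layers. Xu et al. (2024) obtain acceleration at small width for Nesterov's method from a strongly unbalanced initialization. Zhang and Peyré (2026) prove linear convergence of the continuous-time heavy ball under a condition relating the initial energy to the damping. Our sufficient condition is of a similar kind, but it concerns the discrete method with a large step size at any depth.

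One might expect the power of $\kappa$ in the width to be an artifact of the proofs. We show that one power is real. Momentum sustains oscillations in the leading data directions. These oscillations shrink the weights, which slows the learning of the remaining directions. Papazov et al. (2024) describe a related effect, a reduction of the layer imbalance by momentum in diagonal linear networks. The force produced by fast oscillations is classical in mechanics (Rubin and Ungar, 1957; Bornemann and Schütte, 1997). We are not aware of earlier work that derives a width lower bound from it.

Our contributions are the following.

- We give a meta theorem for momentum on nonlinear least squares that preserves the exact rate $\sqrt\beta$ (Theorem 3).
- We reduce the width in the deep linear theorem of Wang et al. (2021) from order $\kappa^5$ to order $\kappa$, with a better rate and a constant prefactor (Theorem 4).
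- We prove a matching lower bound for every tuning covered by Theorem 4, including theirs (Theorem 5).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For matrices $V_l$, let $V_{j:i}=V_j\cdots V_i$, with empty products equal to the identity.

### 2.1 Settings and assumptions

Let $L\ge2$, $X\in\mathbb R^{d\times n}$ and $Y=W^*X\in\mathbb R^{d_y\times n}$. Realizability is without loss of generality (Du and Hu, 2019). Let $U_t=\mathcal N_{W_t}(X)$ and $\xi_t=U_t-Y$, so that the loss is $\ell(W_t)=\frac12\|\xi_t\|^2$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values of $X$, and set
$$\kappa=\frac{\sigma_{\max}^2}{\sigma_{\min}^2},\qquad \tilde r=\frac{\|X\|^2}{\sigma_{\max}^2},\qquad m_*=\frac{d_y(\|X\|^2+\|Y\|^2)}{\sigma_{\min}^2}\le \tilde r\kappa\, d_y(1+\|W^*\|_2^2).$$

We assume $m\ge\max\{d,d_y\}$ and use the orthogonal initialization. That is, the matrices $V_l=W^{(l)}/\sqrt m$ are initially independent and uniform subject to $V_l^\top V_l=I$ for $l<L$ and $V_lV_l^\top=I$ for $l>1$.

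Put $\rho=\sqrt\beta$ and $z=\eta L\sigma_{\max}^2/d_y$. For $\nu\in(0,\frac12]$, we call $(\eta,\beta)$ **$\nu$-admissible** if $\rho\in[\frac12,1)$ and
$$\frac{\nu^2}{\kappa}\le(1-\rho)^2\le(1-\nu)\frac z\kappa,\qquad z\le(1-\nu)(1+\rho)^2. \tag{3}$$
The first inequality says that $\rho$ is an accelerated rate. The other two say, with margin $\nu$, that the linearized method has complex characteristic roots of modulus $\rho$.

### 2.2 Prior result of Polyak's momentum

**Theorem 1** (Wang et al., 2021, Theorem 10). *Let $z=1$, $\rho=1-\frac1{2\sqrt\kappa}$ and $m\ge C\tilde r\kappa^5\big(d_y(1+\|W^*\|_2^2)+\log(\operatorname{rank}(X)/\delta)\big)$. With probability at least $1-\delta$, for all $t$,*
$$\|(\xi_t,\xi_{t-1})\|\le8\sqrt\kappa\Big(1-\frac1{4\sqrt\kappa}\Big)^t\|(\xi_0,\xi_{-1})\|.$$

The printed condition has $1/\sigma_{\max}^2$ in place of $\tilde r$. Rescaling $(X,Y)$ does not change the iterates, so we have restored the factor $\|X\|^2$ that appears in Hu et al. (2020). Our proofs do not use Theorem 1.

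## 3 Modular Analysis

Let $F$ be a $C^1$ map between Euclidean spaces with Jacobian $J$, and let $S$ be symmetric. A subscript $t$ denotes evaluation at $\theta_t$. We consider momentum with unit step size on $\frac12F^\top SF$:
$$v_{t+1}=\beta v_t-J_t^\top SF_t,\qquad v_t=\theta_t-\theta_{t-1},\qquad v_0=0. \tag{4}$$
In this section, $\rho\in[\frac12,1)$, $\nu\in(0,\frac12]$ and
$$(1-\rho)^2I\preceq(1-\nu)S,\qquad S\preceq(1-\nu)(1+\rho)^2I. \tag{5}$$

### 3.1 Realization: Deep linear network

The next lemma places all of the ill-conditioning in the constant operator $S$. Its proof is in Appendix A.

**Lemma 1.** *Let $X=Q\Sigma R^\top$ be a compact singular value decomposition. Define*
$$\theta=\sqrt L\,(V_1,\dots,V_L),\qquad F(\theta)=\big(V_{L:1}-\sqrt{d_y/m}\,W^*\big)Q,\qquad S(E)=\frac{\eta L}{d_y}E\Sigma^2.$$
*Then (1) is equivalent to (4), $\|S^{1/2}F_t\|^2=\frac{\eta L}m\|\xi_t\|^2$, and (3) implies (5). Moreover, $J_0J_0^\top=I$, and $J$ is $2$-Lipschitz in spectral norm on the ball of radius $\frac12$ around $\theta_0$.*

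### 3.2 A key theorem on a contracting norm

For a symmetric matrix $G$, define
$$N_G(x,y)^2=p^\top\big(S-(1-\rho)^2G\big)p+q^\top\big((1+\rho)^2G-S\big)q,\qquad p=x+\rho y,\quad q=x-\rho y. \tag{6}$$
This is a damped, preconditioned form of the quadratic invariant of the discrete oscillator. Orvieto (2023) used that invariant to analyze momentum on quadratics.

**Theorem 2.** *Let $G,G'$ be symmetric and within $\nu/2$ of $I$ in spectral norm. Then $N_G$ is a norm, and:*

*(a) $N_G\big((1+\beta)x-G^{-1}Sx-\beta y,\ x\big)=\rho\,N_G(x,y)$.*

*(b) $N_G(x,0)\le3\|x\|$ and $N_G(x,x)^2=4\rho\|S^{1/2}x\|^2$.*

*(c) $\|S^{1/2}x\|\le\nu^{-1/2}N_G(x,y)$ and $\|x-y\|\le2\nu^{-1/2}N_G(x,y)$.*

*(d) $N_{G'}\le(1+\|G'-G\|_2/\nu)\,N_G$.*

The proof is in Appendix B. None of these constants depends on the condition number of $S$.

### 3.3 Meta theorem

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that $J_0J_0^\top=I$, that $J$ is $M$-Lipschitz on the ball of radius $1/M$ around $\theta_0$, and that*
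$$M\|S^{1/2}F_0\|\le c\,\nu^{3/2}(1-\rho). \tag{7}$$
*Then $\|S^{1/2}F_t\|\le4\nu^{-1/2}\rho^t\|S^{1/2}F_0\|$ for all $t$.*

*Proof.* Multiplying $\theta$ and $F$ by $M$, we may assume $M=1$. Let $\mathcal B$ be the ball of radius $\nu/10$ around $\theta_0$. On $\mathcal B$, the singular values of $J$ are within $\nu/10$ of $1$. Hence $G=(JJ^\top)^{-1}$ satisfies $\|G-I\|_2\le\nu/2$, and $J^\dagger=J^\top G$ satisfies $\|J^\dagger\|_2\le2$. Both maps are $C$-Lipschitz, where $C$ denotes an absolute constant. Define
$$u_t=v_t-J_t^\dagger(F_t-F_{t-1}),\qquad Z_t=\nu^{-1/2}N_{G_t}(F_t,F_{t-1})+\|u_t\|.$$
By Theorem 2(b), $Z_0\le2\nu^{-1/2}\|S^{1/2}F_0\|\le2c\nu(1-\rho)$.

We show by induction that $\theta_t\in\mathcal B$ and $Z_t\le2\rho^tZ_0$. Suppose this holds up to time $t$. For $s\le t$, Theorem 2(c) gives $\|v_s\|\le4Z_s$, and then (4) gives $\|v_{s+1}\|\le7Z_s$. Thus $\|\theta_{t+1}-\theta_0\|\le14Z_0/(1-\rho)\le28c\nu$, so $\theta_{t+1}\in\mathcal B$ for small $c$.

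Taylor expansion at $\theta_t$ gives
$$F_{t+1}=(1+\beta)F_t-G_t^{-1}SF_t-\beta F_{t-1}+\varphi_t,\qquad\|\varphi_t\|\le\tfrac12(\|v_{t+1}\|^2+\|v_t\|^2)\le33Z_t^2.$$
Together with (4), this yields
$$u_{t+1}=\beta u_t-J_t^\dagger\varphi_t-(J_{t+1}^\dagger-J_t^\dagger)(F_{t+1}-F_t),$$
so $\|u_{t+1}\|\le\beta\|u_t\|+CZ_t^2$. By Theorem 2(a), (b) and (d),
$$N_{G_{t+1}}(F_{t+1},F_t)\le(1+CZ_t/\nu)\big(\rho N_{G_t}(F_t,F_{t-1})+99Z_t^2\big).$$
Combining these bounds with $Z_t\le\nu$ and $\rho\ge\frac12$, we get
$$Z_{t+1}\le\rho Z_t(1+CZ_t/\nu). \tag{8}$$
The same inequality holds at earlier times. Since $\sum_{s\le t}Z_s\le4c\nu$, it follows that $Z_{t+1}\le e^{4Cc}\rho^{t+1}Z_0\le2\rho^{t+1}Z_0$ for small $c$. This closes the induction, and Theorem 2(c) gives the claim. ∎

**Remark.** Wang et al. (2021) freeze the kernel at initialization and pay for its total displacement at every step. Our norm follows the kernel, so each increment is paid for once.

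## 4 Main results

### 4.1 Acceleration at linear width

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, let $(\eta,\beta)$ be $\nu$-admissible, and let*
$$m\ge C\nu^{-5}\big(m_*+\tilde r\kappa\log(1/\delta)\big). \tag{9}$$
*With probability at least $1-\delta$ over the orthogonal initialization,*
$$\|\xi_t\|\le4\nu^{-1/2}\rho^{\,t}\|\xi_0\|\qquad\text{for all }t.$$

The proof is in Appendix C. Two tunings are of particular interest.

- The tuning of Theorem 1 is $\frac12$-admissible. It gives $\|\xi_t\|\le6\big(1-\frac1{2\sqrt\kappa}\big)^t\|\xi_0\|$ once $m\ge C'\tilde r\kappa\big(d_y(1+\|W^*\|_2^2)+\log(1/\delta)\big)$.
- For $\kappa\ge9$, the tuning $\rho=\frac{\sqrt\kappa-1+\nu}{\sqrt\kappa+1-\nu}$, $z=(1-\nu)(1+\rho)^2$ is $\nu$-admissible. Its rate approaches Polyak's optimal rate as $\nu\to0$.

### 4.2 Linear width is necessary

Fix an integer $r\ge1$ and $w\in\mathbb R$ such that $r=1$ or $w=0$. Let $k=\lceil(\log\kappa)/20\rceil$ and $\tau_j=1+(j-1)/k$. Consider $d_y=1$, $n=d=r+k$ and
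$$X=\operatorname{diag}\big(I_r,\sqrt{\tau_1/\kappa},\dots,\sqrt{\tau_k/\kappa}\big),\qquad W^*=(w,0,\dots,0). \tag{10}$$
For $\kappa\ge2$ these data have condition number exactly $\kappa$, and $m_*=(r+w^2+o(1))\kappa$.

**Theorem 5.** *For every $\nu\in(0,\frac12]$ there are $c_\nu,C_\nu>0$ with the following property. Fix $a\ge1$, a depth $L\ge C_\nu a^2$, and $(r,w)$ as above. Let $\kappa$ be sufficiently large and let $(\eta,\beta)$ be any $\nu$-admissible tuning. On the data (10), at width $m=\lceil m_*/a^2\rceil$, with probability at least $0.9$,*
$$\|\xi_t\|\ge\kappa^{-1}\|\xi_0\|\qquad\text{for all }t\le c_\nu\,a\sqrt\kappa\log\kappa.$$

At the width (9), the same accuracy is reached in $O_\nu(\sqrt\kappa\log\kappa)$ iterations.

**Corollary 1.** *Fix $\nu,r,w$ and constants $b,c'>0$. There are a depth $L$ and a constant $c''>0$, depending only on $\nu,b,c'$, such that the following holds for all large $\kappa$ and all $\nu$-admissible tunings. On (10), at width $\lceil c''m_*\rceil$, with probability at least $0.9$, the bound $\|\xi_t\|\le\kappa^b(1-c'/\sqrt\kappa)^t\|\xi_0\|$ fails for some $t$.*

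*Proof.* Take $a=\max\{1,(b+2)/(c'c_\nu)\}$ and $t=\lfloor c_\nu a\sqrt\kappa\log\kappa\rfloor$. Then $\kappa^b(1-c'/\sqrt\kappa)^t=O(\kappa^{-2})$, and Theorem 5 applies. ∎

Thus $\kappa^5$ in Theorem 1 can be replaced by $\kappa$, but not by any $o(\kappa)$. This remains so if one accepts a smaller constant in the rate and any polynomial prefactor. For scalar outputs, both terms of $m_*$ are needed.

The proof of Theorem 5 is in Appendix D and has two parts. We first show that the oscillation of the leading residual shrinks the tangent kernel of the last $k$ samples by a factor of order at least $a$. We then rule out an accidental cancellation of all $k$ residuals by polynomial interpolation in $\tau_j$. This second part adapts the classical polynomial method for quadratic lower bounds (Nemirovsky, 1992).

## 5 Conclusion

The width required for depth-independent acceleration of deep linear networks via Polyak's momentum is linear in the condition number. Our lower bound concerns scalar outputs, constant admissible parameters, and widths $m_*/a^2$ with $a$ fixed and $L\gtrsim a^2$. It does not describe every smaller width. The optimal dependence on $d_y$ and the threshold at a fixed small depth remain open. We have not addressed the ReLU result of Wang et al. (2021).

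## References

- Bornemann, F. A. and Schütte, C. Homogenization of Hamiltonian systems with a strong constraining potential. *Physica D*, 102:57–77, 1997.
- Du, S. S. and Hu, W. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.
- Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.
- Hu, W., Xiao, L., and Pennington, J. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.
- Liu, X., Tao, W., and Pan, Z. A convergence analysis of Nesterov's accelerated gradient method in training deep linear neural networks. arXiv:2204.08306, 2022.
- Nemirovsky, A. S. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.
- Orvieto, A. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.
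- Orvieto, A. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
- Papazov, H., Pesme, S., and Flammarion, N. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.
- Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.
- Rubin, H. and Ungar, P. Motion under a strong constraining force. *Communications on Pure and Applied Mathematics*, 10, 1957.
- Wang, J.-K., Lin, C.-H., and Abernethy, J. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. *ICML*, 2021.
- Xu, Z., Wang, Y., Zhao, T., Ward, R., and Tao, M. Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. *NeurIPS*, 2024.
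- Yaras, C., Wang, P., Hu, W., Zhu, Z., Balzano, L., and Qu, Q. The law of parsimony in gradient descent for learning deep linear networks. Preprint, 2023.
- Zhang, S. and Peyré, G. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Proof of Lemma 1

**Lemma 2.** *Suppose that all matrices $V_l'$ of a point $\theta'$ have spectral norm at most $1$. If $\|\theta-\theta'\|\le D$, then every derivative of order $i\ge1$ of $\theta\mapsto V_{L:1}$ has operator norm at most $e^D$ at $\theta$.*

*Proof.* By Cauchy–Schwarz, $\sum_l\|V_l-V_l'\|\le D$, so $\prod_l\max\{1,\|V_l\|_2\}\le e^D$. The derivative in directions $E^1,\dots,E^i$ is a sum over distinct layers $l_1,\dots,l_i$ of the product in which each $V_{l_j}$ is replaced by $E^j_{l_j}/\sqrt L$. Its norm is at most $e^D\prod_j\sum_l\|E_l^j\|/\sqrt L\le e^D\prod_j\|E^j\|$. ∎

*Proof of Lemma 1.* Since $\theta=\sqrt{L/m}\,W$, iteration (1) is momentum in $\theta$ with step size $\eta L/m$. Also $\xi=\sqrt{m/d_y}\,F\Sigma R^\top$, so $\frac{\eta L}m\ell=\frac12\langle F,SF\rangle$. The spectrum of $S$ lies in $[z/\kappa,z]$, so (3) implies (5). At initialization,
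$$JJ^\top E=\frac1L\sum_lV_{L:l+1}V_{L:l+1}^\top\,E\,Q^\top V_{l-1:1}^\top V_{l-1:1}Q=E.$$
The Lipschitz bound follows from Lemma 2 and $e^{1/2}\le2$. ∎

## B Proof of Theorem 2

Let $B=(1+\beta)G-S$. Expanding (6) gives
$$N_G(x,y)^2=4\rho\,(x^\top Gx-x^\top By+\beta y^\top Gy),$$
which proves (b). The vector $x_+=G^{-1}Bx-\beta y$ satisfies $Gx_+-Bx=-\beta Gy$. Hence
$$N_G(x_+,x)^2=4\rho\beta\,(x^\top Gx-x_+^\top Gy)=\beta N_G(x,y)^2.$$
This proves (a). The identities so far are algebraic and do not use (5).

By (5), $S-(1-\rho)^2G\succeq\frac\nu2S$ and $(1+\rho)^2G-S\succeq\frac\nu2(1+\rho)^2I$. Thus
$$N_G(x,y)^2\ge\frac\nu2\big(p^\top Sp+(1+\rho)^2\|q\|^2\big)\ge\frac\nu2\big((1-\rho)^2\|p\|^2+(1+\rho)^2\|q\|^2\big), \tag{11}$$
so $N_G$ is a norm. The middle expression is at least $\frac\nu2(p^\top Sp+q^\top Sq)\ge\nu x^\top Sx$. Together with (11) and $x-y=\frac{(1+\rho)q-(1-\rho)p}{2\rho}$, this proves (c). Finally, (6) and (11) give $|N_{G'}^2-N_G^2|\le\frac2\nu\|G'-G\|_2N_G^2$, which proves (d). ∎

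## C Proof of Theorem 4

Let $Q_j$ be the columns of $Q$ and put $\Xi_j=m\|V_{L:1}Q_j\|^2$ at initialization. The vector $V_1Q_j$ is uniform on the sphere and independent of $V_{L:2}$, which has $d_y$ orthonormal rows. So $\Xi_j$ has the law of $\mathbb E\big[\sum_{i\le d_y}g_i^2\,\big|\,g/\|g\|\big]$ for $g\sim N(0,I_m)$. Jensen's inequality gives $\mathbb Ee^{\Xi_j/4}\le2^{d_y/2}$.

The variable $d_y\|U_0\|^2/\|X\|^2$ is a convex combination of the $\Xi_j$, so it obeys the same bound. By Markov's inequality, it is at most $2d_y+4\log(1/\delta)$ with probability at least $1-\delta$. On this event,
$$d_y\|\xi_0\|^2/\sigma_{\min}^2\le4m_*+8\tilde r\kappa\log(1/\delta).$$
By Lemma 1 and (3),
$$\frac{\|S^{1/2}F_0\|^2}{(1-\rho)^2}\le\frac{4d_y\|\xi_0\|^2}{\nu^2m\,\sigma_{\min}^2}.$$
Hence (9) implies (7) with $M=2$, and Theorem 3 applies. ∎

## D Proof of Theorem 5

We use the following notation:
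$$\varepsilon=\kappa^{-1/2},\qquad T=\lfloor c_1a\varepsilon^{-1}\log\kappa\rfloor,\qquad\mu_s=\varepsilon\rho^s+\varepsilon^{3/2},$$
$$\Delta x_s=x_s-x_{s-1},\qquad\mathcal Lx_s=\Delta x_{s+1}-\beta\Delta x_s.$$
Every sequence has the same value at times $-1$ and $0$.

**Two kinds of constants appear.** The positive constants $c,C,c_1,c_2$ depend only on $\nu$, and $c,C$ may change between lines. We will choose $c_1$ small and set $c_\nu=c_1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$ and may also depend on $a,L,r,w$. They are uniform in time, in the tuning, and over the event of Lemma 3.

Admissibility gives $\nu^2\le z\le4$, $\nu\varepsilon\le1-\rho\le2\varepsilon$ and $\nu\varepsilon\le1-\beta\le4\varepsilon$. In particular, $\sum_{s\le T+1}\mu_s=O(1)$.

### D.1 Reduction and initialization

We first restrict the dynamics to a small invariant subspace, in the spirit of Yaras et al. (2023).

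An orthogonal change of basis in a hidden layer is an isometry that preserves the loss, so it commutes with (1). We may therefore assume that initially $V_l=I$ for $1<l<L$. The row $V_LV_1$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^m$. If $r>1$, then $w=0$, and we may also rotate the first $r$ inputs so that entries $2,\dots,r$ of this row vanish. Label the first input "in" and the last $k$ inputs $1,\dots,k$. Let $\phi_{\rm in},\phi_1,\dots,\phi_k$ be the corresponding entries of the row.

Let $e_{\rm in}$ be the first column of $V_1$, and let $e_{\rm out}=(V_L^\top-\phi_{\rm in}e_{\rm in})/\sqrt{1-\phi_{\rm in}^2}$. The column of $V_1$ labeled $j$ is orthogonal to $e_{\rm in}$, and its component along $e_{\rm out}$ is
$$\omega_j=\phi_j/\sqrt{1-\phi_{\rm in}^2}.$$
The remaining parts of these $k$ columns have Gram matrix $I-\omega\omega^\top$. Choose an orthonormal basis $e_1,\dots,e_k$ of their span in which their coordinate matrix is $(I-\omega\omega^\top)^{1/2}$.

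The other $r-1$ columns of $V_1$ are orthogonal to these $k+2$ basis vectors. By induction, their residuals stay zero and every update is supported on the span of the $k+2$ vectors. We discard all other coordinates and label the output "out". Each row and column of each $V_l$ now has a label.

In the coordinates of Lemma 1, the residuals are $f=(V_{L:1})_{\rm out,in}-w/\sqrt m$ and $F_j=(V_{L:1})_{{\rm out},j}$. We have $\|\xi_s\|^2=m\big(f_s^2+\varepsilon^2\sum_j\tau_jF_{j,s}^2\big)$ and
$$\mathcal L\theta_s=-zf_s\nabla f_s+\iota_s,\qquad\iota_s=-z\varepsilon^2\sum_j\tau_jF_{j,s}\nabla F_{j,s}. \tag{12}$$
Let $\theta_\circ$ be the point whose matrices $V_l$ have entry $1$ when the two labels agree and $0$ otherwise.

**Lemma 3.** *For large $\kappa$, with probability at least $0.9$,*
$$ca\varepsilon\le|f_0|\le Ca\varepsilon,\qquad\|\theta_0-\theta_\circ\|\le\varepsilon^{0.99},\qquad\min_j|\omega_j|\ge\varepsilon^{1.01}. \tag{13}$$

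*Proof.* The variable $|f_0|/(a\varepsilon)$ converges in law to $\|g-(w,0,\dots,0)\|/\sqrt{r+w^2}$, where $g\sim N(0,I_r)$. The limit is $\sqrt{\chi_r^2/r}$ or $|g-w|/\sqrt{1+w^2}$. In either case it lies between two positive absolute constants with probability at least $0.95$. On this event, $\phi_{\rm in}=O(\varepsilon)$.

Next, $\mathbb E\sum_j\phi_j^2=k/m$, so $\sum_j\phi_j^2\le\varepsilon^{1.99}$ with probability $1-o(1)$. The second bound follows because $\|\theta_0-\theta_\circ\|=O(|\phi_{\rm in}|+\|\omega\|)$. Each $\phi_j$ has density at most $\sqrt m$, so the third bound fails with probability at most $2k\sqrt m\,\varepsilon^{1.01}=o(1)$. ∎

From now on we assume (13).

### D.2 Diagonal networks

Let $\mathcal D$ be the affine space obtained from $\theta_\circ$ by freeing the entries
$$p_l=(V_l)_{\rm in,in}\quad(l<L),\qquad q_l=(V_l)_{\rm out,out}\quad(l>1).$$
Let $\Pi$ be the orthogonal projection onto its direction space, and let $\Pi^\perp=I-\Pi$. Define
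$$\zeta=\Pi^\perp(\theta-\theta_\circ),\qquad h=\|\nabla f\|^2,\qquad h^{(l)}=\prod_{l'<l}p_{l'}^2\prod_{l'>l}q_{l'}^2,\qquad\lambda=\frac1L\sum_{l=1}^L\prod_{l'>l}q_{l'}^2\ge\frac1L.$$

**Lemma 4.** *On $\mathcal D$, the following hold.*

*(i) $f$ is constant and every $F_j$ vanishes.*

*(ii) $h=\frac1L\sum_lh^{(l)}$ and $\Pi^\perp\nabla h=0$.*

*(iii) The Gram matrix of $\nabla F_1,\dots,\nabla F_k$ is $\lambda I$.*

*Proof.* On $\mathcal D$, the network maps every input to zero, which gives (i). In general, the inner product of the gradients of the outputs for inputs $x,x'$ is
$$\frac1L\sum_l\|V_{L:l+1}\|^2\langle V_{l-1:1}x,V_{l-1:1}x'\rangle.$$
This gives (iii) and the formula for $h$. On $\mathcal D$, the gradient of $\|V_{L:l+1}\|^2$ has only (out, out) entries. For the input $x$ labeled "in", the gradient of $\|V_{l-1:1}x\|^2$ has only (in, in) entries. Hence $\Pi^\perp\nabla h=0$. ∎

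We will work within distance $o(1)$ of the part of $\mathcal D$ where $\frac12\le p_l,q_l\le1$. There $4^{-L}\le h\le1+o(1)$. By Lemma 2, all derivatives of fixed order of $f$, $(F_j)_j$, $h$ and $1/h$ are $O(1)$, uniformly in $k$. Lemma 4 then gives
$$\Pi\nabla f,\quad\Pi\nabla^2f\,\Pi,\quad\Pi^\perp\nabla h,\quad\langle\nabla f,\nabla h\rangle=O(\|\zeta\|),\qquad\|\iota\|\le9\varepsilon^2\lambda\|\zeta\|. \tag{14}$$
For the last bound, $z\tau_j\le8$, and the Jacobian of $(F_j)_j$ has norm $\sqrt\lambda+o(1)$ on the segment from $\theta-\zeta$ to $\theta$.

### D.3 Oscillations shrink the kernel

Let $b=\nabla f/h$. In this appendix, define the corrected velocity by
$$u_s=v_s-(f_sb_{s-1}-f_{s-1}b_s).$$

**Lemma 5.** *If $L\ge Ca^2$, $c_1$ is small enough and $\kappa$ is large, then there is $K=K(\nu,a,L)$ such that for all $s\le T$:*

*(H1) $\frac12\le p_{l,s},q_{l,s}\le1+\varepsilon^{1/2}$ for all $l$.*

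*(H2) $|f_s|+\|v_s\|\le K\mu_s$.*

*(H3) $\|\zeta_s\|\le\varepsilon^{0.9}$ and $\|\Pi^\perp u_s\|\le\varepsilon^{1.9}$.*

*Moreover, $\lambda_s\le C/a+O(\rho^s)$.*

*Proof.* The three conditions hold at $s=0$ if $K\ge Ca$. Suppose they hold for $s\le t$, where $t\le T$. By (14), $\iota_s=O(\varepsilon^{2.9})$, which is also $O(\varepsilon\mu_s)$. By (12), $|f_{t+1}|+\|v_{t+1}\|=O(\mu_{t+1})$ and $\zeta_{t+1}=O(\varepsilon^{0.9})$.

Below, estimates of values hold for $s\le t+1$, and recurrences from $s$ to $s+1$ hold for $s\le t$. The $O(\cdot)$ terms may depend on $K$, which is fixed in Step 4 independently of them.

**Step 1: The corrected velocity.** Taylor expansion and (12) give
$$\mathcal Lf_s=-zh_sf_s+O(\varepsilon\mu_s). \tag{15}$$
Since $\nabla^2f\,\nabla f=\frac12\nabla h$, they also give
$$\mathcal Lb_s=-zf_s\Big(\frac{\nabla h_s}{2h_s}-\frac{\langle\nabla h_s,\nabla f_s\rangle}{h_s^2}\nabla f_s\Big)+O(\varepsilon^2).$$
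Direct expansion shows $u_{s+1}-\beta u_s=\mathcal L\theta_s-b_s\mathcal Lf_s+f_s\mathcal Lb_s$. The leading terms cancel, leaving
$$u_{s+1}=\beta u_s-\frac z2f_s^2\,\nabla\log h_s+\iota_s+\sigma_s\nabla f_s+O(\varepsilon^2\mu_s) \tag{16}$$
with a scalar $\sigma_s=O(\varepsilon^2)$. In particular, $\Pi^\perp u_{t+1}=O(\varepsilon^{1.9})$. The definition of $u_s$ also gives $u_s=O(\mu_s)$ and
$$v_s=u_s+(\Delta f_s)b_s+O(\mu_s^2)=u_s+\Delta(fb)_s+O(\mu_s^2),\qquad\langle\nabla f_s,u_s\rangle=O(\mu_s^2). \tag{17}$$

**Step 2: The drift along $\mathcal D$.** By (14) and (17), $\Pi v_s=\Pi u_s+O(\varepsilon^{1.9})$. Projecting (16) gives
$$\Pi u_{s+1}=\beta\Pi u_s-\frac z2f_s^2\,(\nabla\log h)(\theta_s-\zeta_s)+O(\varepsilon^{2.9}).$$
Let $\pi_l=\sum_{l'<l}h^{(l')}/\sum_{l'}h^{(l')}\in[0,1]$. On $\mathcal D$, $\partial_{q_l}\log h=2\pi_l/q_l$. The corresponding coordinate of $\theta$ is $\sqrt Lq_l$, so
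$$\Delta q_{l,s}=-\frac zL\sum_{i<s}\beta^{s-1-i}f_i^2\frac{\pi_{l,i}}{q_{l,i}}+O(\varepsilon^{1.9}). \tag{18}$$
Summing over time gives
$$q_{l,s}=1-\frac zL\sum_{i<s}\frac{1-\beta^{s-i}}{1-\beta}f_i^2\frac{\pi_{l,i}}{q_{l,i}}+O(\varepsilon^{0.8}). \tag{19}$$
The same formulas hold for $p_l$, with $l'>l$ in the numerator of $\pi_l$.

The sums are nonnegative, which proves the upper bound in (H1). Since $h$ is increasing in each $p_l,q_l$ on $\mathcal D$, (14) and (18) also give $\Delta h_s\le O(\varepsilon^{1.9})$.

**Step 3: The oscillation.** Let $x=f/\sqrt h$. We claim that
$$\mathcal Lx_s=-zh_sx_s+O(\varepsilon^{2.9}).$$
By Taylor expansion,
$$\mathcal Lx_s=\langle\nabla x_s,\mathcal L\theta_s\rangle+\tfrac12\nabla^2x_s[v_{s+1},v_{s+1}]+\tfrac\beta2\nabla^2x_s[v_s,v_s]+O(\varepsilon^3).$$
The first term is $-zh_sx_s+O(\varepsilon^{2.9})$ by (12) and (14). For $v\in\{v_s,v_{s+1}\}$, with all derivatives at $\theta_s$,
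$$\nabla^2x[v,v]=h^{-1/2}\Big(\nabla^2f[v,v]-\frac{\langle\nabla f,v\rangle\langle\nabla h,v\rangle}h\Big)+O(\varepsilon^3).$$
By (17), $v=v'+\varsigma\nabla f+O(\varepsilon^{1.9})$, where $\Pi v'=v'$ and both $v'$ and the scalar $\varsigma$ are $O(\varepsilon)$. By (14) and $\nabla^2f\,\nabla f=\frac12\nabla h$, each of the two terms in parentheses equals $\varsigma\langle\nabla h,v'\rangle+O(\varepsilon^{2.9})$. This proves the claim.

Put $\alpha_s=zh_s-(1-\rho)^2=(1+o(1))zh_s$ and $\alpha_s'=(1+\rho)^2-zh_s\in[\nu,4]$. Define
$$N_s^2=\alpha_s(x_s+\rho x_{s-1})^2+\alpha_s'(x_s-\rho x_{s-1})^2.$$
Then $N_s=O(\varepsilon)$ and $N_0^2=4\rho zf_0^2$. Apply the identity behind Theorem 2(a) with $G=1$ and $S=zh_s$. With the weights frozen at time $s$, the pair $(x_{s+1},x_s)$ has norm $\rho N_s+O(\varepsilon^{2.9})$.

By Step 2, the ratio $\alpha_s/\alpha_s'$ grows by at most a factor $1+O(\varepsilon^{1.9})$ per step. Therefore
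$$\frac{N_{s+1}}{\sqrt{\alpha'_{s+1}}}\le\frac{\rho N_s}{\sqrt{\alpha'_s}}+O(\varepsilon^{2.9}),\qquad\frac{N_{s+1}}{\sqrt{\alpha_{s+1}}}\ge\frac{\rho N_s}{\sqrt{\alpha_s}}-O(\varepsilon^{2.9}).$$
Iterating gives
$$c\sqrt{h_s}\,a\varepsilon\rho^s-O(\varepsilon^{1.9})\le N_s\le Ca\varepsilon\rho^s+O(\varepsilon^{1.9}). \tag{20}$$
Both weights are at least $ch_s$, so $|f_s|\le CN_s$. Hence
$$|f_s|\le Ca\varepsilon\rho^s+O(\varepsilon^{1.9}). \tag{21}$$

**Step 4: Conditions (H1) and (H2).** By (21), $\sum_{i\le t}f_i^2/(1-\beta)\le Ca^2$. So (19) gives $p_{l,s},q_{l,s}\ge1-Ca^2/L\ge\frac12$ when $L/a^2$ is large enough. This proves (H1) at time $t+1$.

Next,
$$\sum_{i<s}\beta^{s-1-i}\rho^{2i}=s\rho^{2s-2}\le\frac{\rho^{s-1}}{1-\rho}.$$
Thus (18) and (21) give $\|\Pi v_s\|\le Ca^2\varepsilon\rho^s+O(\varepsilon^{1.9})$. Since $\|b_s\|\le2^L$, (17) and (21) give $\|\Pi^\perp v_s\|\le C2^La\varepsilon\rho^s+O(\varepsilon^{1.9})$. This proves (H2) with $K=C2^La^2$.

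**Step 5: The bound on $\lambda_s$.** For $s<2/\varepsilon$, we have $\lambda_s=O(1)=O(\rho^s)$. Suppose now that $t+1\ge2/\varepsilon$, and let $t_0=\lfloor c_2/(a\varepsilon)\rfloor$ with $c_2\le1$.

For $i\le t_0$, (19) and (21) give $p_{l,i},q_{l,i}\ge1-Cc_2^2/L$. Choose $c_2$ so that this is at least $1-\frac1{10L}$. Then every $h^{(l)}_i$ lies in $[0.8,1.1]$. Consequently $h_i\ge\frac12$, and $\pi_{l,i}\ge\frac14$ for $l\ge L/2+1$.

By (20), $f_i^2+f_{i-1}^2\ge cN_i^2\ge ca^2\varepsilon^2$ for $1\le i\le t_0$. Hence $\sum_{i\le t_0}f_i^2\ge ca\varepsilon$. For $s\ge2/\varepsilon$ and $i\le t_0$, we also have $\frac{1-\beta^{s-i}}{1-\beta}\ge c/\varepsilon$. So (19) yields
$$q_{l,s}\le1-ca/L\qquad\text{for }l\ge L/2+1.$$
For each $l$, at least $(L-l)/2$ of the indices $l'>l$ satisfy $l'\ge L/2+1$. Therefore
$$\lambda_s\le\frac2L\sum_{l=1}^Le^{-ca(L-l)/L}\le\frac2L+\frac2{ca}\le\frac Ca.$$

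**Step 6: Condition (H3).** Let $R_s$ be the orthogonal projection onto $\{y:\Pi y=0,\ \langle\nabla f_s,y\rangle=0\}$. Since $\|\Pi^\perp\nabla f_s\|$ is bounded below, $\|R_{s+1}-R_s\|_2=O(\mu_s)$. Also $R_s=R_s\Pi^\perp$. Define
$$y_s=\|R_su_s\|,\qquad\Gamma_s=2\varepsilon^{0.99}+\sum_{i<s}\|\Pi^\perp u_i\|+\frac{y_s}{1-\beta}.$$
Summing (17) gives $\theta_s=\theta_0+\sum_{i<s}u_i+O(\varepsilon)$, so $\varepsilon+\|\zeta_s\|\le\Gamma_s$. By (14) and (17), $\langle\Pi^\perp\nabla f_s,u_s\rangle=O(\mu_s)\Gamma_s$. Thus
$$\|\Pi^\perp u_s\|\le y_s+O(\mu_s)\Gamma_s=O(\varepsilon)\Gamma_s. \tag{22}$$
By (16), $\|\Pi^\perp u_{s+1}\|=O(\varepsilon)\Gamma_s$ as well.

Apply $R_s$ to (16). It removes $\sigma_s\nabla f_s$, and (14) bounds the other terms. Replacing $R_s$ by $R_{s+1}$ costs $O(\varepsilon\mu_s)\Gamma_s$. We obtain
$$y_{s+1}\le\beta y_s+\big(9\varepsilon^2\lambda_s+O(\varepsilon\mu_s)\big)\Gamma_s.$$
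Together with (22), this gives $\Gamma_{s+1}\le\big(1+9\varepsilon\lambda_s/\nu+O(\mu_s)\big)\Gamma_s$.

By Step 5, $\varepsilon\sum_{s\le t}\lambda_s\le Cc_1\log\kappa+O(1)$. For small $c_1$ it follows that $\Gamma_{t+1}=O(\varepsilon^{0.99}\kappa^{Cc_1})=O(\varepsilon^{0.95})$. With (22), this proves (H3) at time $t+1$ and closes the induction. ∎

### D.4 An equation for the slow residuals

**Lemma 6.** *There are numbers $\Psi_t\in[2^{-L},2]$ and $\mathcal K(t,i)$, both independent of $j$, such that for all $t\le T$ and $j\le k$,*
$$\frac{F_{j,t}}{\omega_j}=\Psi_t-\tau_j\sum_{i<t}\mathcal K(t,i)\frac{F_{j,i}}{\omega_j}+O(\varepsilon^{0.69}). \tag{23}$$
*Moreover, $\Lambda:=\sum_{i<T}\max_{i<t\le T}|\mathcal K(t,i)|\le Cc_1\log\kappa+O(1)$.*

*Proof.* Use coordinates $(\vartheta,\chi)$. Here $\vartheta$ collects the entries of $\theta$ with both labels in $\{\rm in,out\}$, and $\chi$ collects the other entries of $\theta-\theta_\circ$. Let $\chi^j$ collect the entries with one label $j$ and the other in $\{\rm in,out\}$.

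Expand the matrix product as a sum over paths of labels. A path from "in" to "out" that visits a label $j$ must enter and leave it. A path starting at $j$ must leave it. Hence
$$f=f(\vartheta,0)+\tfrac12\sum_j\langle\chi^j,B(\vartheta)\chi^j\rangle+(\text{degree}\ge3\text{ in }\chi),$$
$$F_j=\langle\gamma(\vartheta),\chi^j\rangle+(\text{degree}\ge2\text{ in }\chi).$$
By symmetry among the labels $j$, the symmetric matrix $B$ and the vector $\gamma$ do not depend on $j$. By Lemmas 4 and 5,
$$\|\gamma_s\|^2=\lambda_s+o(1)\le C/a+O(\rho^s).$$

The only nonzero entry of $\chi_0^j$ comes from $(V_1)_{{\rm out},j}=\omega_j$. The function $f$ does not depend on this entry, so $B_s\chi_0^j=0$. Also $\langle\gamma_t,\chi_0^j\rangle=\omega_j\Psi_t$, where $\Psi_t$ is the (out, out) entry of $V_{L:2}$ at $(\vartheta_t,0)$. Thus $\Psi_t=\prod_{l>1}q_{l,t}+o(1)\in[2^{-L},2]$.

By (H3), $\|\chi_s\|\le\varepsilon^{0.9}$. By (H3), (17) and $\nabla_\chi f=O(\|\chi\|)$, we have $\Delta\chi_s=O(\varepsilon^{1.9})$. Let $g^j=\nabla_{\chi^j}f-B\chi^j$. Both $g^j$ and its $\vartheta$-derivative are $O(\|\chi\|^2)$, and its $\chi$-derivative is $O(\|\chi\|)$. Therefore
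$$\|g_s^j\|+\varepsilon^{-1}\|\Delta g_s^j\|=O(\varepsilon^{1.8}).$$
The vector $(F_j)_j$ is $O(\|\chi\|)$, and its Jacobian differs from that at $(\vartheta,0)$ by $O(\|\chi\|)$. So (12) gives
$$\mathcal L\chi_s^j=-zf_s(B_s\chi_s^j+g_s^j)-z\varepsilon^2\tau_jF_{j,s}\gamma_s+O(\varepsilon^{3.8}). \tag{24}$$

We now regard $f_s$ and $B_s$ as given and study the linear system
$$\mathcal L\psi_s=-zf_s(B_s\psi_s+g_s)+\varphi_s,\qquad\psi_0=\psi_{-1}=0,$$
with arbitrary inputs $\varphi_s$ and $g_s$ satisfying $\|g_s\|+\varepsilon^{-1}\|\Delta g_s\|\le\bar g$. We claim that, for $t\le T$,
$$\|\psi_t\|\le O(\bar g)+\sum_{i\le t}\frac{2+O(\rho^i)}{\nu\varepsilon}\|\varphi_i\|. \tag{25}$$

To see this, put $D_s=B_s\psi_s+g_s$ and $\delta_s=\Delta f_s/h_s=O(\mu_s)$. By (15), $\delta_{s+1}-\beta\delta_s=-zf_s+O(\varepsilon\mu_s)$. Hence $\tilde u_s=\Delta\psi_s-\delta_sD_{s-1}$ satisfies
$$\tilde u_{s+1}=\beta\tilde u_s-\beta\delta_s\Delta D_s+O(\varepsilon\mu_s)D_s+\varphi_s.$$
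Let $\tilde\Gamma_s=\bar g+\|\psi_{s-1}\|+\|\tilde u_s\|/(1-\beta)$. Then $\|\Delta\psi_s\|\le\|\tilde u_s\|+O(\mu_s)\tilde\Gamma_s$. Since $\Delta B_s=O(\varepsilon)$, we get $\|D_s\|=O(\tilde\Gamma_s)$ and $\|\Delta D_s\|=O(\varepsilon)\tilde\Gamma_s$. It follows that
$$\tilde\Gamma_{s+1}\le(1+O(\mu_s))\tilde\Gamma_s+\frac{\|\varphi_s\|}{1-\beta}.$$
Since $\prod_{s=i}^T(1+O(\mu_s))\le2+O(\rho^i)$ and $\|\psi_t\|\le\tilde\Gamma_{t+1}$, this proves (25).

Let $\psi^{(i)}$ be the solution with $g\equiv0$ whose only nonzero input is $\varphi_i=\gamma_i$. Define
$$\mathcal K(t,i)=z\varepsilon^2\langle\gamma_t,\psi_t^{(i)}\rangle.$$
This vanishes for $t\le i$. For $t>i$, (25) gives $|\mathcal K(t,i)|\le\varepsilon(C/a+O(\rho^i))$, which proves the bound on $\Lambda$.

Finally, $\chi^j-\chi_0^j$ solves the linear system with the inputs in (24). By linearity and (25),
$$\chi_t^j=\chi_0^j-z\varepsilon^2\tau_j\sum_{i<t}F_{j,i}\psi_t^{(i)}+O(\varepsilon^{1.8}+T\varepsilon^{2.8}).$$
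The error is $O(\varepsilon^{1.7})$. Take the inner product with $\gamma_t$, use $F_{j,t}=\langle\gamma_t,\chi_t^j\rangle+O(\varepsilon^{1.8})$, and divide by $\omega_j$ using (13). This gives (23). ∎

### D.5 Completing the proof

Regard $\mathcal K$ as a strictly lower triangular matrix acting on sequences indexed by $0,\dots,T$, with the maximum norm. Its $i$-th power involves only strictly decreasing chains of times, so its operator norm is at most $\Lambda^i/i!$. Solving (23) gives
$$F_j/\omega_j=\sum_{i\ge0}(-\tau_j\mathcal K)^i\Psi+O(e^{2\Lambda}\varepsilon^{0.69}).$$
Choose $c_1$ small enough that $\Lambda\le k/200$ for large $\kappa$. Then $(2\Lambda)^i/i!\le(e/100)^i$ for $i\ge k$.

Let $A_j=\prod_{j'\ne j}\tau_{j'}/(\tau_{j'}-\tau_j)$ be the Lagrange weights for evaluation at $0$. They satisfy $\sum_jA_j=1$ and $\sum_jA_j\tau_j^i=0$ for $1\le i<k$. Also
$$\sum_j|A_j|\le\sum_j\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k=O(\varepsilon^{-0.24}).$$
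Consequently, for every $t\le T$,
$$\Big|\sum_jA_j\frac{F_{j,t}}{\omega_j}-\Psi_t\Big|\le(4e)^k\Big(4(e/100)^k+O(e^{k/100}\varepsilon^{0.69})\Big)=o(1).$$
Since $\Psi_t\ge2^{-L}$, some $j$ satisfies
$$|F_{j,t}|\ge2^{-L-1}(4e)^{-k}\varepsilon^{1.01}\ge\varepsilon^{1.3}$$
for large $\kappa$. Hence $\|\xi_t\|\ge\sqrt m\,\varepsilon^{2.3}$. On the other hand, (13) gives $\|\xi_0\|=O(\sqrt m\,\varepsilon)$. Therefore $\|\xi_t\|\ge\varepsilon^2\|\xi_0\|=\kappa^{-1}\|\xi_0\|$ for all $t\le T$ once $\kappa$ is large. This proves Theorem 5. ∎
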